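# Lagrangian relaxation with low-dimensional subproblems in $\tilde O(\epsilon^{-1/2})$ dual evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization, over a known compact convex set, of a known convex function plus $m$ black-box Lipschitz convex functions, each depending on $d$ known linear forms. Lagrangian duals have this form when every subproblem enters at most $d$ relaxed constraints. One oracle call returns a value and a subgradient of every term at a common point, which may lie slightly outside the feasible set. We give a randomized level method that finds and certifies a solution of accuracy $\epsilon$, relative to the summed Lipschitz ranges of the terms, in $O(d^2\epsilon^{-1/2}\log^{9/2}(2d/\epsilon))$ expected calls. The bound is independent of the numbers of terms and variables, and needs no smoothness or growth condition. In Lagrangian relaxation it also covers primal recovery. The exponent $1/2$ is optimal: $\Omega(\epsilon^{-1/2})$ calls are necessary for $d=O(\log(1/\epsilon))$, and no smaller exponent holds for all fixed $d$. Only oracle calls are counted, and the work between calls is unrestricted.

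**Key words.** Nondifferentiable optimization, Lagrangian decomposition, level methods, disaggregated cutting planes, oracle complexity.

## 1 Introduction

This paper concerns the number of function evaluations needed for solving

$$f_*:=\min\Big\{f(x):=f_0(x)+\sum_{i=1}^m f_i(A_ix):x\in S\Big\}.\tag{1.1}$$

The compact convex set $S\subset\mathbb R^n$, a point $x^0\in S$, the closed convex function $f_0:S\to\mathbb R$ and the matrices $A_i\in\mathbb R^{d\times n}$ are known. The convex *block functions* $f_i:\mathbb R^d\to\mathbb R$ are not. We are given positive numbers $G_i$ and $r_i$ such that $|g|_1\le G_i$ for all subgradients $g$ of $f_i$, and $|A_i(x-x^0)|_\infty\le r_i$ on $S$. Errors are measured relative to

$$W:=\sum_{i=1}^mG_ir_i.$$

An *oracle call* at $x\in\mathbb R^n$ returns $f_i(A_ix)$ and some $g_i\in\partial f_i(A_ix)$ for every $i$. This is what one evaluation of a separable Lagrangian dual delivers: prices $x$ are announced, and each subproblem reports its profit and resource usage. The *model* $\hat f\le f$ is obtained from (1.1) by replacing each $f_i$, $i\ge1$, with the maximum of its linearizations found so far.

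Kiwiel, Larsson and Lindberg [KLL02] showed that a subgradient level method, with averaging over groups of iterations, solves both the dual and the primal problem. They observed that its analysis closely resembles that of the proximal bundle method. Their method uses only the sum of the subgradients, although their network duals are separable, and their largest traffic instance took the fewest iterations. This suggests asking how few evaluations suffice, uniformly in the problem size, if the responses of the subproblems are kept apart. Such disaggregated models are common in practice [BiL88, FrG14, PZB24].

For low-dimensional blocks the answer is the rate usually associated with smooth problems.

**Theorem 1.1.** *Let $\epsilon\in(0,1]$. Under the above assumptions, Algorithm 2.3 stops with probability one at a point $x\in S$ such that*

$$f(x)-f_*\le f(x)-\min_S\hat f\le\epsilon W.$$

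*The number of oracle calls is $O(d^2\epsilon^{-1/2}\log^{9/2}(2d/\epsilon))$, with an absolute constant, both in expectation and with probability at least $1-\epsilon$.*

The converse holds even for a stronger oracle. A *round* evaluates each $f_i$ and one of its subgradients at a point of $\mathbb R^d$ chosen separately for each $i$. An oracle call is a special round.

**Theorem 1.2.** *Consider randomized methods that, for every problem* (1.1) *with block dimension $d$ and every subgradient selection, find $x\in S$ with $f(x)-f_*\le\epsilon W$ with probability at least $1/2$.*

(i) *For all small $\epsilon$ and some $d=O(\log(1/\epsilon))$, they need $\Omega(\epsilon^{-1/2})$ rounds in the worst case.*

(ii) *For each $a<1/2$ there is a fixed $d$ for which they need at least $\epsilon^{-a}$ rounds in the worst case, for all small $\epsilon$.*

The earlier bounds known to us are of two kinds. Those free of $m$ and $n$ are of order $\epsilon^{-2}$ for subgradient and level methods [NeY83, LNN95, Kiw95]. They improve to order $\epsilon^{-1}$ if regularized subproblems can be solved [Nes05, ChP11], or if many subgradients are sampled per iteration [DBW12]. Bounds logarithmic in $1/\epsilon$, as for cutting plane and interior point methods, grow polynomially with $n$ or $m$.

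The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [DJL22]. Their method needs only $\tilde O(md)$ evaluations of single blocks, but makes them one after another, at block-specific points. Single-block evaluations are also the measure used in [DPO26]. We do not improve on [DJL22] in that measure. We count evaluations of the whole dual function, i.e., exchanges between the coordinator and the subproblems.

Our method combines several known devices:

- Target levels and groups of averaged iterations follow [LNN95, KLL02], and geometric weights appear in [BaA00].
- Progress is measured by inscribed ellipsoids [Joh48, TKE88], with one outer approximation per block as in [DJL22].
- The entropic penalty is borrowed from online covering [BCN14].
- The probes adapt the barycentric spanners of [AwK08].

The new point is that they can be combined so that most blocks have essentially *no* error at the averaged point. This squares the accuracy that averaging alone would give.

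The method is stated in §2. Its basic estimates are derived in §3, and Thm 1.1 is proved in §4. Primal solutions are recovered in §5, and Thm 1.2 is proved in §6. A lemma on ellipsoids is proved in the Appendix.

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $t_+:=\max\{t,0\}$.

## 2 The disaggregated level algorithm

After one call at $x^0$, translating and scaling lets us assume that $x^0=0$, $W=1$ and

$$f(x)=f_0(x)+\sum_iw_i\phi_i(A_ix),\qquad w_i>0,\quad\sum_iw_i=1.\tag{2.1}$$

Here $|A_ix|_\infty\le1$ on $S$, $\phi_i(0)=0$, and $\phi_i$ is convex and 1-Lipschitz in $|\cdot|_\infty$. The *weight* of a set $I$ of blocks is $\sum_{i\in I}w_i$. Let $\hat\phi_i$ be the maximum of the known linearizations of $\phi_i$. They include one at $0$, so $|\hat\phi_i|\le1$ on $[-1,1]^d$.

The parameters of the method are

$$D:=d+1,\quad\delta:=\frac\epsilon{32},\quad L:=\Big\lceil\log_2\frac{8D}\delta\Big\rceil,\quad\gamma:=\frac1{400D},\quad M:=800DL,$$

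$$\theta:=\frac{\delta^{1/2}}{16DL^{3/2}},\quad T:=\Big\lceil\frac{4M}\theta\Big\rceil,\quad\alpha:=2D\theta,\quad\sigma:=32DL\alpha,\quad\eta:=\frac1{\sigma L}.$$

Since $\sigma=4D(\delta/L)^{1/2}$ and $\delta L\le D^2$, they satisfy

$$L\ge9,\quad2^{-L}\le\delta/16,\quad\alpha\le\tfrac12,\quad\sigma\ge4\delta,\quad4\theta\sigma L^2=\delta.\tag{2.2}$$

For $y=(x,\tau)\in\mathbb R^n\times\mathbb R^m$, call $y_i:=(A_ix,\tau_i)\in\mathbb R^D$ its $i$th *block*. A *target level* $f_{\rm lev}$ defines the known compact convex set

$$C:=\Big\{(x,\tau):x\in S,\ |\tau|_\infty\le2,\ f_0(x)+\sum_iw_i\tau_i\le f_{\rm lev}\Big\}.$$

The blocks of its points lie in the cube $Q:=[-2,2]^D$. The *excess* $e_i(u,t):=(\phi_i(u)-t)_+$ is convex, vanishes on $\operatorname{epi}\phi_i$ and is at most 4 on $Q$. Moreover,

$$f(x)\le f_{\rm lev}+\sum_iw_ie_i(y_i)\qquad\forall y=(x,\tau)\in C.\tag{2.3}$$

For a polytope $O\subset\mathbb R^D$ and $\xi\in O$, let

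$$V_O(\xi):=\max\{(\det E)^{1/(2D)}:E=E^T\succeq0,\ \xi+E\mathbb B\subset O\}.\tag{2.4}$$

The constraints describe a compact convex set of pairs $(\xi,E)$, and the objective is concave. Hence $V_O$ is concave and upper semicontinuous on $O$. It vanishes on the boundary. On $\operatorname{int}O$ it is positive and the maximizing $E$ is unique. We also need the scalar functions

$$U(p):=p+\ln p,\qquad H(\rho,\kappa):=\begin{cases}0&\text{if }\rho\le\kappa,\\ \rho\ln(\rho/\kappa)-\rho+\kappa&\text{if }\rho>\kappa.\end{cases}$$

For $\kappa>0$, $H(\cdot,\kappa)$ is convex and nondecreasing, with derivative $\ln(\max\{\rho,\kappa\}/\kappa)$.

A run at a fixed level consists of $L$ *groups* $K_l:=\{(l-1)T+1,\dots,lT\}$. Each block has an outer polytope $O_i^k$, a counter $\mu_i^k$ of significant cuts, an affine function $\ell_i^k$, a convex penalty argument $\rho_i^l:Q\to[0,1]$ and a *cap* $\kappa_i^k$ below which this argument is not penalized.

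**Algorithm 2.1** (run at level $f_{\rm lev}$).

**Step 0** (*Start*). Set $k:=l:=1$. For all $i$, set $O_i^1:=Q$, $\mu_i^1:=0$, $\ell_i^0:\equiv2$, $\rho_i^1:\equiv0$, $\kappa_i^1:=\delta$.

**Step 1** (*Level test*). If no $y\in C$ has $y_i\in\operatorname{int}O_i^k$ for all $i$, exit.

**Step 2** (*Master problem*). With $P_i^k:=\exp(\gamma\mu_i^k)V_{O_i^k}$, find $v^k$ that minimizes

$$\sum_iw_i\big[\ell_i^{k-1}(y_i)-U(P_i^k(y_i))+\eta H(\rho_i^l(y_i),\kappa_i^k)\big]\tag{2.5}$$

over $y\in C$ with $y_i\in\operatorname{int}O_i^k$ for all $i$. Let $E_i^k$ attain $V_{O_i^k}(v_i^k)$, and set $|\xi|_{i,k}:=|(E_i^k)^{-1}\xi|$.

**Step 3** (*Linearization*). Set $\kappa_i^{k+}:=\max\{\kappa_i^k,\rho_i^l(v_i^k)\}$. Choose affine majorants $\ell_i^k$ of $U\circ P_i^k$, exact at $v_i^k$, such that for all $y\in C$,

$$\sum_iw_i\Big[(\ell_i^{k-1}-\ell_i^k)(y_i)-(\ell_i^{k-1}-\ell_i^k)(v_i^k)+\eta\ln\frac{\kappa_i^{k+}}{\kappa_i^k}\big(\rho_i^l(y_i)-\rho_i^l(v_i^k)\big)\Big]\ge0.\tag{2.6}$$

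**Step 4** (*Probing*). Find the probe set $Y^k$ by Procedure 2.2. Call the oracle at the $x$-parts of $v^k$ and of a uniformly random member of $Y^k$. For all $i$, set

$$\Gamma_i^k:=\operatorname{co}\{y_i:y\in Y^k,\ |y_i-v_i^k|_{i,k}\le\tfrac12\},\qquad\tilde\Gamma_i^k:=v_i^k+(\Gamma_i^k-v_i^k)/\theta,$$

$$\pi_i^k(\xi):=\min\{a\in[0,1]:\xi\in(1-a)\tilde\Gamma_i^k+aQ\}\quad\text{for }\xi\in Q.\tag{2.7}$$

**Step 5** (*Cuts*). Let $O_i^{k+1}$ be the intersection of $O_i^k$ with the epigraphs of the two new linearizations of $\phi_i$. Set $\mu_i^{k+1}:=\mu_i^k$ if $v_i^k+\frac12E_i^k\mathbb B\subset O_i^{k+1}$, and $\mu_i^{k+1}:=\mu_i^k+1$ otherwise.

**Step 6** (*Group update*). If $k<lT$, set $\kappa_i^{k+1}:=\kappa_i^{k+}$. Otherwise set $\bar\kappa_i^l:=\kappa_i^{k+}$, $\kappa_i^{k+1}:=\delta$ and $\rho_i^{l+1}:=\frac1T\sum_{j\in K_l}\pi_i^j$, and increase $l$ by 1. If $k<LT$, increase $k$ by 1 and return to Step 1.

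**Step 7** (*Averaging*). With $\beta_l:=2^{l-1}/(2^L-1)$, set

$$\hat y=(\hat x,\hat\tau):=\sum_{l=1}^L\frac{\beta_l}T\sum_{k\in K_l}v^k.$$

Call the oracle at $\hat x$ and exit.

At iteration $k$, we say that block $i$ is *short* for $y\in C$ if $\alpha|y_i-v_i^k|_{i,k}\le\frac12$.

**Procedure 2.2** (probe set). Start with $Y^k:=\{v^k\}$ and the $D\times D$ matrices $\Xi_i:=\frac\delta4I$. While there is $y\in C$ for which the set

$$I(y):=\{i:i\text{ is short for }y,\ |\Xi_i^{-1}(y_i-v_i^k)|_\infty>2\}$$

has weight at least $\sigma/4$, do the following. Add the two points $v^k\pm\alpha(y-v^k)$ to $Y^k$. For each $i\in I(y)$, pick a coordinate of $\Xi_i^{-1}(y_i-v_i^k)$ with modulus above 2, and replace the corresponding column of $\Xi_i$ by $y_i-v_i^k$.

**Algorithm 2.3** (level control). Call the oracle at $x^0$, and then at a minimizer of $\hat f$ over $S$. Throughout, let $f_{\rm low}:=\min_S\hat f$, and let $f_{\rm rec}$ be the least value of $f$ found at points of $S$. While $f_{\rm rec}-f_{\rm low}>\epsilon$, run Algorithm 2.1 with $f_{\rm lev}:=\frac12(f_{\rm low}+f_{\rm rec})$. Return the point attaining $f_{\rm rec}$.

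**Remarks 2.4.** (i) The function $\pi_i^k$ is the lower boundary of $\operatorname{co}[(\tilde\Gamma_i^k\times\{0\})\cup(Q\times\{1\})]$. Thus $\pi_i^k$ and $\rho_i^l$ are convex on $Q$ with values in $[0,1]$, and all caps lie in $[\delta,1]$.

(ii) The objective (2.5) is convex and continuous, and tends to $\infty$ when some $y_i$ approaches the boundary of $O_i^k$. So $v^k$ exists. All its terms are finite near $v_i^k$, so the subdifferential sum and chain rules [Roc70, §23] apply to its optimality condition. They give supergradients of $U\circ P_i^k$ at $v_i^k$, which define $\ell_i^k$. The subgradient inequality for $\rho_i^l$ then yields (2.6).

(iii) Only Steps 4 and 7 of a run call the oracle, at points of $S+\alpha(S-S)$. All choices other than the random probe are made by fixed rules.

(iv) Procedure 2.2 uses only known data, but its search is nonconvex. It can be avoided if blocks may be evaluated at separate points. In that case let $Y^k$ consist of $(v_i^k)_i$ and the $2D$ tuples $(v_i^k\pm\frac12E_i^k\mathbf e_j)_i$, where $\mathbf e_j$ are the coordinate vectors. All subproblems of the method are then convex. Our proofs cover this *separate-price variant*, with rounds in place of calls.

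## 3 Basic estimates

We first outline the argument, ignoring logarithms and powers of $d$. Nearly every block is cut significantly only $O(1)$ times. So only $O(1)$ of its iterates $v_i^k$ lie outside $\operatorname{epi}\phi_i$, and averaging gives an excess of $O(1/T)$. Next, most iterates are surrounded by a set $\Gamma_i^k\subset\operatorname{epi}\phi_i$. The combined slack of these iterates absorbs a bad iterate of the following group, unless that iterate leaves the enlarged sets $\tilde\Gamma_i^k$. The penalty in (2.5) keeps the weighted total of such departures at $O(1/T)$. This leaves an error of $O(1/T^2)$.

### 3.1 Inscribed ellipsoids

**Lemma 3.1.** *Let $O\subset\mathbb R^D$ be a polytope, let $v\in\operatorname{int}O$, and let $E$ attain $V_O(v)$. Suppose $s$ is affine, $s\ge V_O$ on $O$ and $s(v)=V_O(v)$. Then:*

(i) *$|E^{-1}(\xi-v)|\le2Ds(\xi)/s(v)$ for all $\xi\in O$.*

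(ii) *If a polytope $O'\subset O$ does not contain $v+\frac12E\mathbb B$, then $e^\gamma V_{O'}\le s$ on $O'$.*

**Proof.** See the Appendix. □

### 3.2 Probes

We call $y^*\in C$ a *reference point* of a run if

$$|y_i^*|_\infty\le\tfrac32\quad\text{and}\quad y_i^*+\tfrac\delta2\mathbb B\subset O_i^k\tag{3.1}$$

for all $i$ and all polytopes $O_i^k$ generated in the run. A run with a reference point cannot exit at Step 1. The next two lemmas hold for every outcome of the random choices, so $y^*$ may be chosen after the run.

**Lemma 3.2.** (i) *$\#Y^k\le1/(4\theta)$.*

(ii) *If $y^*$ is a reference point and $\sum_iw_i|y_i^*-v_i^k|_{i,k}\le8DL$, then $\sum_iw_i\pi_i^k(y_i^*)\le\sigma$.*

**Proof.** (i) By Cramer's rule, each column replacement more than doubles $|\det\Xi_i|$. This determinant starts at $(\delta/4)^D$. It never exceeds $(4\sqrt D)^D$ by Hadamard's inequality. Hence $\sum_iw_i\log_2|\det\Xi_i|$ grows by at most $D\log_2(16\sqrt D/\delta)\le2DL$ in total, and by at least $\sigma/4$ in each pass. There are thus at most $8DL/\sigma=1/(4\alpha)$ passes, and

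$$\#Y^k\le1+1/(2\alpha)\le1/\alpha\le1/(4\theta).$$

(ii) By Markov's inequality, the blocks that are not short for $y^*$ have weight at most $16DL\alpha=\sigma/2$. When Procedure 2.2 stops, $I(y^*)$ has weight below $\sigma/4$.

For any other block, $y_i^*-v_i^k=\Xi_ic$ with $|c|_\infty\le2$. Write this vector as $\xi'+\xi''$, where $\xi'$ comes from the replaced columns and $\xi''$ from the original ones. Each replaced column $b$ satisfies $v_i^k\pm\alpha b\in\Gamma_i^k$, and $|c|_1\le2D=\alpha/\theta$. Therefore $v_i^k+\xi'\in\tilde\Gamma_i^k$. Since $|\xi''|_\infty\le\delta/2$, the last point in

$$y_i^*=(1-\delta)(v_i^k+\xi')+\delta\big(y_i^*+(1-\delta)\xi''/\delta\big)$$

lies in $Q$ by (3.1). So $\pi_i^k(y_i^*)\le\delta$. As $\pi_i^k\le1$, the sum in question is at most $\sigma/2+\sigma/4+\delta\le\sigma$ (cf. (2.2)).

In the separate-price variant, $\#Y^k\le2D+1\le1/(4\theta)$. Also $\tilde\Gamma_i^k$ contains the $|\cdot|_{i,k}$-ball around $v_i^k$ of radius $1/(2\sqrt D\theta)\ge1/(2\alpha)$. Hence $\pi_i^k(y_i^*)=0$ for short blocks, and (ii) holds again. □

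### 3.3 A potential inequality

One potential controls the distances, the counters and the caps.

**Lemma 3.3.** *Suppose a run has a reference point $y^*$. Then:*

(i) *$\sum_iw_i|y_i^*-v_i^k|_{i,k}\le8DL$ for every $k$.*

(ii) *The blocks with $\mu_i^{LT+1}>M$ have weight at most $\delta$.*

(iii) *$\sum_iw_i\bar\kappa_i^l\le\delta+2\sigma L^2$ for every $l$.*

**Proof.** We first examine $\ell_i^k$. Let $p:=P_i^k(v_i^k)>0$. Since $U'(p)>0$, the chain rule gives an affine $s_i^k\ge P_i^k$ on $O_i^k$, with $s_i^k(v_i^k)=p$, such that

$$\ell_i^k=U(p)+U'(p)(s_i^k-p)=\ln p-1+s_i^k/p+s_i^k.\tag{3.2}$$

We have $P_i^{k+1}\le s_i^k$ on $O_i^{k+1}$. This follows from Lem. 3.1(ii) if the counter increases, and from $O_i^{k+1}\subset O_i^k$ otherwise. As $U$ is increasing and concave, $U\circ P_i^{k+1}\le\ell_i^k$ on $\operatorname{int}O_i^{k+1}$. This also holds for $k=0$, because $V_Q\le\sqrt2$ and $U(\sqrt2)<2$. Consequently

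$$(\ell_i^{k-1}-\ell_i^k)(v_i^k)=\ell_i^{k-1}(v_i^k)-U(P_i^k(v_i^k))\ge0.\tag{3.3}$$

Set $q_i^k:=s_i^k(y_i^*)/p$. By (3.1) and Lem. 3.1(i),

$$s_i^k(y_i^*)\ge P_i^{k+1}(y_i^*)\ge\exp(\gamma\mu_i^{k+1})(\delta/2)^{1/2},\qquad|y_i^*-v_i^k|_{i,k}\le2Dq_i^k.\tag{3.4}$$

Insert $\ln p=\ln s_i^k(y_i^*)-\ln q_i^k$ in (3.2), and use $\ln q\le q/2+\ln2-1$. Since $\frac12\ln(\delta/2)-\ln2=\frac12\ln(\delta/8)\ge1-L$, we get

$$\ell_i^k(y_i^*)\ge1-L+\tfrac12q_i^k+s_i^k(y_i^*).\tag{3.5}$$

Now let

$$\Phi_k:=\sum_iw_i\ell_i^k(y_i^*),\qquad\Delta_k:=\sum_{j\le k}\sum_iw_i(\kappa_i^{j+}-\kappa_i^j),$$

so that $\Phi_0=2$ and $\Delta_0=0$. For $k\in K_l$, the definition of $\kappa_i^{k+}$ gives

$$\rho_i^l(v_i^k)\ln(\kappa_i^{k+}/\kappa_i^k)=\kappa_i^{k+}\ln(\kappa_i^{k+}/\kappa_i^k)\ge\kappa_i^{k+}-\kappa_i^k.$$

Using this and (3.3) in (2.6) with $y=y^*$ yields

$$\Phi_k+\eta\Delta_k\le\Phi_{k-1}+\eta\Delta_{k-1}+\eta\sum_iw_i\rho_i^l(y_i^*)\ln(\kappa_i^{k+}/\kappa_i^k).\tag{3.6}$$

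Within a group, the logarithms are nonnegative and sum to at most $\ln(1/\delta)\le L$ for each $i$. Hence, if

$$\sum_iw_i\rho_i^l(y_i^*)\le\sigma,\tag{3.7}$$

the last terms of (3.6) contribute at most $\eta\sigma L=1$ during group $l$. In group 1 they vanish.

We prove (3.7) by induction, the case $l=1$ being trivial. Suppose it holds for groups $1,\dots,l$. Then $\Phi_k+\eta\Delta_k\le L+1$ for $k\in K_l$, and by (3.5),

$$\sum_iw_i\big[\tfrac12q_i^k+s_i^k(y_i^*)\big]+\eta\Delta_k\le2L.\tag{3.8}$$

All terms on the left are nonnegative. So (3.4) gives (i) for $k\in K_l$. Then Lem. 3.2(ii) and Step 6 give (3.7) for $l+1$. Thus (i) and (3.8) hold for all $k$.

For (ii), relations (3.8) and (3.4) with $k=LT$ give $\sum_iw_i\exp(\gamma\mu_i^{LT+1})\le2L\,2^{L/2}$. Since $\gamma M=2L$, the weight in (ii) is at most $2L\,2^{L/2}e^{-2L}\le2^{-L}\le\delta$.

Finally, $\sum_iw_i\bar\kappa_i^l\le\delta+\Delta_{LT}\le\delta+2L/\eta$, which is (iii). □

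### 3.4 Sound iterations

Iteration $k$ is *sound* for block $i$ if $\Gamma_i^k\subset\operatorname{epi}\phi_i$. Block $i$ is *unlucky* if, in some group, more than $T/2$ iterations are unsound for it while its counter increases at most $M$ times. These notions involve no reference point.

**Lemma 3.4.** *With probability at least $1-4^{-L}$, the unlucky blocks of a run have weight at most $\delta$.*

**Proof.** Fix a block $i$ and a group. Whether iteration $k$ is sound is determined before its probe is drawn. If it is unsound, convexity of $\operatorname{epi}\phi_i$ gives some $y\in Y^k$ with $y_i\in v_i^k+\frac12E_i^k\mathbb B$ and $y_i\notin\operatorname{epi}\phi_i$. Drawing this $y$ cuts off $y_i$ and increases the counter. By Lem. 3.2(i), this has conditional probability at least $4\theta$.

Let $X$ count the increases and $Z$ the unsound iterations so far in the group, both frozen if the run exits. Then $2^{-X}(1-2\theta)^{-Z}$ is a nonnegative supermartingale starting at 1. Since $\theta T\ge4M$, Markov's inequality gives at the end of the group

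$$\Pr(X\le M,\ Z>T/2)\le2^M(1-2\theta)^{T/2}\le2^Me^{-\theta T}\le e^{-3M}.$$

The expected weight of unlucky blocks is therefore at most $Le^{-3M}\le\delta4^{-L}$. A second use of Markov's inequality completes the proof. □

## 4 Averaging and efficiency

The next result shows how sound iterates absorb the bad iterates of the following group.

**Lemma 4.1.** *Suppose a run reaches Step 7, $\mu_i^{LT+1}\le M$, and block $i$ is not unlucky. Then*

$$e_i(\hat y_i)\le4\delta+4\theta\sum_{l=1}^{L-1}\beta_l\bar\kappa_i^{l+1}.$$

**Proof.** Call $j$ *bad* if $v_i^j\notin\operatorname{epi}\phi_i$. A bad iterate is cut off at Step 5, so there are at most $M$ of them. Let $R_l\subset K_l$ be the set of sound iterations. Then $\#R_l\ge T/2$, and no member of $R_l$ is bad.

We regroup the convex combination defining $\hat y_i$. For each $l<L$, each bad $j\in K_{l+1}$ and each $k\in R_l$, pair the masses

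$$m_1:=\frac{2\beta_l}{T\,\#R_l}\ \text{ of }v_i^j\qquad\text{and}\qquad m_2:=\frac{\beta_l}{TM}\ \text{ of }v_i^k.$$

This uses the whole mass $\beta_{l+1}/T$ of each such $v_i^j$, and at most the available mass $\beta_l/T$ of each $v_i^k$. The barycenter of a pair is $v_i^k+t(v_i^j-v_i^k)$, where

$$t:=m_1/(m_1+m_2)\le2M/\#R_l\le4M/T\le\theta.$$

Let $a:=\pi_i^k(v_i^j)$. By (2.7), $v_i^j=(1-a)\xi'+a\xi''$ with $\xi'\in\tilde\Gamma_i^k$ and $\xi''\in Q$. Since $t\le\theta$, the point $v_i^k+t(\xi'-v_i^k)$ lies in $\Gamma_i^k$ and has zero excess. The point $v_i^k+t(\xi''-v_i^k)$ has excess at most $4t$. So the barycenter has excess at most $4at$, and the pair contributes at most $4at(m_1+m_2)=4m_1\pi_i^k(v_i^j)$ to Jensen's inequality for $e_i(\hat y_i)$.

For a fixed bad $j\in K_{l+1}$, these contributions total at most

$$\frac{16\beta_l}{T^2}\sum_{k\in K_l}\pi_i^k(v_i^j)=\frac{16\beta_l}T\rho_i^{l+1}(v_i^j)\le\frac{16\beta_l}T\bar\kappa_i^{l+1}.$$

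Summing over at most $M$ such $j$ gives at most $4\theta\beta_l\bar\kappa_i^{l+1}$. Bad iterates of the first group contribute at most $4\beta_1\le4\delta$. All remaining mass lies in $\operatorname{epi}\phi_i$. □

**Proposition 4.2.** *Given any history, a run of Algorithm 2.1 ends, with probability at least $1-4^{-L}$, with*

$$f_{\rm low}>f_{\rm lev}-\delta\qquad\text{or}\qquad f_{\rm rec}\le f_{\rm lev}+14\delta.\tag{4.1}$$

**Proof.** Suppose the event of Lem. 3.4 occurs, and the final model has $\hat f(x^*)\le f_{\rm lev}-\delta$ for some $x^*\in S$. Set $\tau_i^*:=\hat\phi_i(A_ix^*)+\delta$. Then $y^*:=(x^*,\tau^*)\in C$ and $|y_i^*|_\infty\le1+\delta$. Every linearization used in the run is 1-Lipschitz and minorizes $\hat\phi_i$, so its epigraph contains $y_i^*+\frac\delta2\mathbb B$. Thus $y^*$ is a reference point, and the run reaches Step 7.

By Lems. 3.3(ii) and 3.4, Lem. 4.1 applies to all blocks outside a set of weight at most $2\delta$. On that set $e_i(\hat y_i)\le4$. Using Lem. 3.3(iii), $\sum_{l<L}\beta_l\le\frac12$ and (2.2), we obtain

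$$\sum_iw_ie_i(\hat y_i)\le8\delta+4\delta+2\theta(\delta+2\sigma L^2)\le14\delta.$$

Since $\hat y\in C$, (2.3) gives $f(\hat x)\le f_{\rm lev}+14\delta$. □

**Proof of Thm 1.1.** The error bound at termination follows from the stopping test and $\hat f\le f$. After the first two calls, the gap $f_{\rm rec}-f_{\rm low}$ is at most 2, because $f-\hat f\le2$ on $S$. The gap never increases. A run satisfying (4.1) reduces a gap $g$ to at most $g/2+14\delta$. After $L$ such runs the gap is at most $2^{1-L}+28\delta\le\epsilon$.

By Prop. 4.2, the expected number of runs is at most $2L$. With probability at least $1-L4^{-L}\ge1-\epsilon$, there are at most $L$ runs. Each run makes at most $2LT+1$ calls, where $T=O(D^2L^{5/2}\epsilon^{-1/2})$ and $L=O(\log(2d/\epsilon))$. □

## 5 Lagrangian relaxation

Consider the separable *primal* problem

$$\psi_0^{\max}:=\max\ \psi_0(z):=\sum_{i=1}^m\psi_{0i}(z_i)\quad\text{s.t.}\quad\psi(z):=b+\sum_{i=1}^mA_i^T\psi_i(z_i)=0,\quad z_i\in Z_i.\tag{5.1}$$

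Here $Z_i$ is nonempty, compact and convex, $\psi_{0i}$ is continuous and concave on $Z_i$, and $\psi_i$ is affine with values in $\mathbb R^d$. The matrix $A_i$ selects $d$ coordinates, which include all the constraints that block $i$ enters.

Restrict the multipliers to $S:=\{x:|x|_\infty\le R\}$. The dual problem is then (1.1) with

$$f_0(x):=\langle b,x\rangle,\qquad f_i(u):=\max_{z_i\in Z_i}\{\psi_{0i}(z_i)+\langle u,\psi_i(z_i)\rangle\}.$$

We take $x^0:=0$, $r_i:=R$ and positive $G_i\ge\max_{Z_i}|\psi_i|_1$. The $j$th oracle call finds maximizers $z_i^j$, which give the linearizations $\psi_{0i}(z_i^j)+\langle\cdot,\psi_i(z_i^j)\rangle$.

**Corollary 5.1.** *Suppose* (5.1) *has a Lagrange multiplier $\bar x$, i.e., $f(\bar x)=\psi_0^{\max}$, with $|\bar x|_\infty\le R/2$. When Algorithm 2.3 stops, one linear program yields points $\tilde z_i\in\operatorname{co}\{z_i^j\}_j$ such that*

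$$\psi_0(\tilde z)\ge\psi_0^{\max}-\epsilon R\sum_iG_i,\qquad|\psi(\tilde z)|_1\le2\epsilon\sum_iG_i.$$

**Proof.** Linear programming duality for $\min_S\hat f$ gives convex weights $(\lambda_i^j)_j$ for each block such that $\tilde z_i:=\sum_j\lambda_i^jz_i^j$ satisfy

$$\min_S\hat f=\sum_{i,j}\lambda_i^j\psi_{0i}(z_i^j)+\min_{x\in S}\langle x,\psi(\tilde z)\rangle\le\psi_0(\tilde z)-R|\psi(\tilde z)|_1.$$

The left side is at least $\psi_0^{\max}-\epsilon W$ by Thm 1.1 and weak duality. This proves the first bound. Further, $\psi_0(\tilde z)+\langle\bar x,\psi(\tilde z)\rangle\le f(\bar x)$ gives $\psi_0(\tilde z)\le\psi_0^{\max}+\frac R2|\psi(\tilde z)|_1$. Hence $\frac R2|\psi(\tilde z)|_1\le\epsilon W$. □

**Remarks 5.2.** (i) Each block has its own weights here, whereas [KLL02, §5] uses common ones.

(ii) Any number of blocks may share a constraint. Only the number $d$ of constraints per block enters the count of calls. For multicommodity flows, the bound is therefore useful when each commodity is confined to few arcs. It does not explain the experiments of [KLL02, §7], where $d=n$.

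## 6 Lower bounds

We hide a path in a layered graph so that each round reveals one more node, as in pointer chasing [NiW93]. Its arcs are encoded by linear pieces concealed below a known function, as in [Nem94, BJL19]. The difficulty is that flow off the hidden path could offset the penalties on it, and this effect could grow geometrically from layer to layer. A Reed–Solomon code keeps the growth bounded.

**Lemma 6.1.** *Let $N\ge1$ be an integer, let $\vartheta\in(0,\frac12]$, and let $q$ be a prime in $[64N/\vartheta^2,128N/\vartheta^2]$. Suppose $\mathbb R^p$ contains $q^5$ unit vectors with pairwise inner products at most $1-\vartheta$ and with $|\cdot|_\infty$-norms at most $\omega/\sqrt p$. Let*

$$\epsilon\le\vartheta^4/(27648\,\omega N^2).\tag{6.1}$$

*Then for each randomized method using fewer than $N$ rounds, there is a problem* (1.1) *with $d=2p+1$ on which it attains error at most $\epsilon W$ with probability below $1/100$.*

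**Proof.** *The problems.* Index the vectors as $a_c$, where $c$ ranges over the polynomials of degree at most 4 over $\mathbb F_q$. Distinct polynomials agree at no more than 4 arguments.

Take $N+1$ layers of nodes, each indexed by these polynomials, with all arcs between consecutive layers. Let $S$ be the polytope of nonnegative unit flows from node $c_1:=0$ of layer 1 to layer $N+1$. Write $x_t(c,c')$ for the flow from node $c$ of layer $t$ to node $c'$ of layer $t+1$. Let $f_0:=0$. The blocks are the triples $(t,j,g)\in\{1,\dots,N\}\times\mathbb F_q^2$, with

$$A_{tjg}x:=\sum_{c:\,c(j)=g}\ \sum_{c'}x_t(c,c')\,(1,a_c,a_{c'}).$$

Draw $c_2,\dots,c_{N+1}$ independently and uniformly. With $\Lambda:=8/\vartheta$ and $u=(\mu,\xi,\zeta)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, define

$$\chi(u):=\Lambda(|\xi|-\mu)_++(|\zeta|-\mu)_+,$$

$$\lambda_t(u):=\Lambda(\langle a_{c_t},\xi\rangle-\mu)+\mu-\langle a_{c_{t+1}},\zeta\rangle.$$

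Let $f_{tjg}:=\max\{\chi,\lambda_t\}$ if $g=c_t(j)$, and $f_{tjg}:=\chi$ otherwise. Where $f_{tjg}(u)=\chi(u)$, the oracle returns a fixed selection from $\partial\chi(u)$, which is valid since $f_{tjg}\ge\chi$. Elsewhere it returns $\nabla\lambda_t$.

To specify $W$, multiply the last $2p$ coordinates of each block by $\sqrt p/\omega$, compensating in the block function. Note that $\omega\ge1$. In these coordinates we may take $r_i=2$ and $G_i=18\omega/\vartheta\ge(\Lambda+1)(1+\omega)$. Thus $W=36\omega Nq^2/\vartheta$, and (6.1) implies

$$\epsilon W\le q\vartheta/6.\tag{6.2}$$

We keep the unscaled coordinates below. None of the known data depend on $c_2,\dots,c_{N+1}$.

*Accurate points reveal $c_{N+1}$.* We have $f\ge0$, and $f$ vanishes at the flow along the path $c_1,\dots,c_{N+1}$. So $f_*=0$.

Fix $x\in S$. Let $F_t\ge0$ be the sum of the terms of $f(x)$ with first index $t$. Let $\nu_t$ be the flow through the nodes of layer $t$ other than $c_t$, and let $h_t:=\sum_{c'\ne c_{t+1}}x_t(c_t,c')$. Then $\nu_1=0$ and $\nu_{t+1}\le\nu_t+h_t$. By linearity of $\lambda_t$,

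$$F_t\ge\sum_j\lambda_t(A_{t,j,c_t(j)}x)=\sum_{c,c'}x_t(c,c')\,\#\{j:c(j)=c_t(j)\}\,\lambda_t(1,a_c,a_{c'}).$$

For $c=c_t$, the count is $q$, and the last factor is $0$ if $c'=c_{t+1}$ and at least $\vartheta$ otherwise. For $c\ne c_t$, the count is at most 4 and the last factor is at least $-2\Lambda$. Hence $F_t\ge q\vartheta h_t-64\nu_t/\vartheta$, and so

$$\nu_{t+1}\le(1+1/N)\nu_t+F_t/(q\vartheta).$$

It follows that $\nu_{N+1}\le ef(x)/(q\vartheta)$. By (6.2), if $f(x)\le\epsilon W$, then $c_{N+1}$ is the unique node of the last layer that receives more than half of the flow.

*Few rounds do not reveal $c_{N+1}$.* Say that $u$ *hits* $c$ if $\langle a_c,\xi\rangle>(1-\vartheta/4)|\xi|$. In that case $\xi/|\xi|$ is at distance less than $(\vartheta/2)^{1/2}$ from $a_c$. Distinct $a_c$ are at least $(2\vartheta)^{1/2}$ apart, so $u$ hits at most one $c$. If $u$ does not hit $c_t$, then

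$$\lambda_t(u)\le(\Lambda-2)(|\xi|-\mu)+(|\zeta|-\mu)\le\chi(u).\tag{6.3}$$

Fix the random choices of the method. Run it with a modified oracle that, in round $s$, answers for $\chi$ in all blocks with $t>s$. The queries of round $s$ then depend only on $c_1,\dots,c_s$. So each query in a block with $t>s$ hits $c_t$ with probability at most $q^{-5}$. There are at most $N^2q^2$ such queries. If none of them hits, the modified and the true runs coincide by (6.3).

The output of the modified run depends only on $c_1,\dots,c_N$, so it identifies $c_{N+1}$ with probability at most $q^{-5}$. Since $q\ge256N$, the true run succeeds with probability at most $N^2q^{-3}+q^{-5}<1/100$. Averaging over the method's random choices gives the assertion. □

**Proof of Thm 1.2.** A prime $q$ as in Lem. 6.1 always exists by Bertrand's postulate.

(i) Take $\vartheta:=\frac12$ and $p:=\lceil80\ln q\rceil$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm p^{-1/2}\}^p$ have inner product above $\frac12$ with probability at most $e^{-p/8}\le q^{-10}$. A union bound over the pairs gives $q^5$ suitable vectors with $\omega=1$. The largest $N$ satisfying (6.1) is of order $\epsilon^{-1/2}$, and $d=O(\log N)$.

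(ii) Choose $\beta>0$ with $1/(2+4\beta)>a$, and an integer $p$ with $\beta(p-1)/2>5(1+2\beta)$. Take $\vartheta:=N^{-\beta}$ and $\omega:=\sqrt p$. A maximal $(2\vartheta)^{1/2}$-separated subset of the unit sphere has $\Omega(\vartheta^{-(p-1)/2})$ points, since the caps of that radius around its points cover the sphere. For large $N$, this exceeds $q^5=O(N^{5(1+2\beta)})$. The largest $N$ satisfying (6.1) is of order $\epsilon^{-1/(2+4\beta)}$, which exceeds $\epsilon^{-a}$ for small $\epsilon$. □

**Remarks 6.2.** (i) Thm 1.2 remains true if each block returns a proximal point of $f_i$, as in splitting methods. Let the modified oracle return the proximal point of $\chi$. If this point does not hit $c_t$, it is also the proximal point of $f_{tjg}\ge\chi$ by (6.3). The rest of the proof is unchanged.

(ii) The hard problems use a flow polytope as $S$. We do not claim the same lower bound when $S$ is a box and $f_0$ is linear.

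(iii) We have not determined the best dependence on $d$. Nor do we know whether the bound of Thm 1.1 can be attained with common prices and polynomial work between calls.

## A Appendix

**Proof of Lem. 3.1.** An invertible affine map multiplies $V_O$ and $V_{O'}$ by the same constant. So we may assume $v=0$, $E=I$ and $s(0)=1$. Write $O=\{\xi:\langle a_j,\xi\rangle\le b_j\ \forall j\}$ with $|a_j|=1$.

The pair $(0,I)$ maximizes $(\det B)^{1/(2D)}-s(\xi)$ over $\xi$ and symmetric $B\succ0$ subject to $\langle a_j,\xi\rangle+|Ba_j|\le b_j$ for all $j$. Slater's condition holds at $(0,\frac12I)$. The Karush–Kuhn–Tucker conditions give multipliers $\lambda_j\ge0$, vanishing unless $b_j=1$, with

$$\nabla s=-\sum_j\lambda_ja_j,\qquad\frac1{2D}I=\sum_j\lambda_ja_ja_j^T.$$

Taking traces gives $\sum_j\lambda_j=\frac12$. Let the random vector $a$ equal $a_j$ with probability $2\lambda_j$, so that $\mathbb E\,aa^T=I/D$. For $\xi\in O$, put $Y:=1-\langle a,\xi\rangle$. Then

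$$0\le Y\le1+|\xi|,\qquad s(\xi)=\tfrac12(1+\mathbb EY),\qquad|\xi|^2=D\,\mathbb E(1-Y)^2.\tag{A.1}$$

(i) If $|\xi|\le1$, the claim follows from $s(\xi)\ge\frac12$. Otherwise, $Y^2\le(1+|\xi|)Y$ and (A.1) give

$$|\xi|^2/D\le1+(|\xi|-1)\mathbb EY\le2|\xi|s(\xi).$$

(ii) Suppose the claim fails. Since $e^{-\gamma}\ge1-\gamma$, there are $\xi$ and a symmetric $B\succeq0$ with $\xi+B\mathbb B\subset O'$ and

$$\nu:=(\det B)^{1/(2D)}>(1-\gamma)\bar s,\qquad\text{where }\bar s:=s(\xi).$$

The inclusion in $O$ gives $\langle a,Ba\rangle\le|Ba|\le Y$. Hence $\operatorname{tr}B/D\le\mathbb EY$. By the arithmetic–geometric mean inequality,

$$\nu\le\operatorname{tr}B^{1/2}/D=\mathbb E\langle a,B^{1/2}a\rangle\le\mathbb E\langle a,Ba\rangle^{1/2}\le\mathbb E\sqrt Y.\tag{A.2}$$

In particular $\frac34\bar s^2<\nu^2\le\mathbb EY=2\bar s-1$, which forces $\bar s<2$. Expanding the squares and using (A.1) and (A.2), we find that both $\mathbb E(1-\sqrt Y)^2$ and $\operatorname{tr}(I-B^{1/2})^2/D$ are at most

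$$2(\bar s-\nu)<4\gamma=1/(100D).$$

The second of these bounds shows that all eigenvalues of $B^{1/2}$ exceed $0.9$, so $B\succeq0.81I$. The first, together with $1+\sqrt Y\le2+|\xi|/2$, gives

$$|\xi|^2=D\,\mathbb E\big[(1-\sqrt Y)^2(1+\sqrt Y)^2\big]\le(2+|\xi|/2)^2/100,$$

so $|\xi|\le4/19$. Therefore $O'\supset\xi+B\mathbb B\supset\frac12\mathbb B$, contrary to the assumption. □
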